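# Security Allocation against Stealthy Injection Attacks on a Fixed Number of Nodes: A Polynomial-Time Algorithm with Logarithmic Sensor Overhead and Matching NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender places at most $\beta$ monitors on a linear network with $N$ nodes. An adversary then injects bounded-energy signals at up to $\alpha$ nodes to cause the largest infinite-horizon disruption that raises no alarm. We determine, up to a constant factor, how many extra sensors it costs to allocate the monitors in polynomial time. For every fixed $\alpha$ and $\varepsilon>0$ and arbitrary rational network data, a deterministic polynomial-time algorithm selects $O(\alpha\beta\log N)$ monitors whose worst-case disruption is at most $1+\varepsilon$ times the best achievable with $\beta$ monitors. The hidden constant depends only on $\varepsilon$. Conversely, unless P = NP, no polynomial-time algorithm using at most $\frac12\alpha\beta\ln N$ monitors can guarantee even a factor $2^N$ on directed networks with node-dependent weights and alarm thresholds. Our running time is a polynomial of degree $O(\alpha)$. Under the Exponential Time Hypothesis, degree $\Omega(\alpha)$ is necessary for approximating the total defense cost.

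## I. Introduction

Power, water, and transportation systems are controlled over communication networks through which an intruder can inject false data. Their operators can usually watch only a small part of the state. They therefore need to know where to put detectors so that an attack that escapes all of them does little harm.

The output-to-output gain [1] measures this harm. For a single attack node, the monitor sets that keep it finite are characterized through dominating sets in [2]. Nguyen, Anand, and Teixeira [3] introduce an energy-constrained version for several attack nodes and formulate optimal allocation as a mixed-integer semidefinite program. They ask for a scalable algorithm, and they reduce the size of the program under a condition on the local controllers. The binary variables remain, and under that condition the monitors do not affect the disruption (Remark 1). Later work selects monitors heuristically, using classical centralities [4] or, for non-negative attacks, Katz centrality [5].

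Guarantees are known for other placement objectives. These include minimal controllability, whose approximation threshold is logarithmic [6], Gramian-based actuator scheduling [7], and structural security indices [8]. They do not bound the disruption of stealthy attacks. An adversary can combine several frequencies, and it can make the effects of different attack nodes cancel at the monitors. We know of no published polynomial-time method for the problem of [3] with a worst-case guarantee on arbitrary networks, nor of an inapproximability result for it.

In this paper, we study the model of [3] with no condition on the controllers, thresholds, attack energy, or sensor budget. We call the ratio between the number of monitors used and the budget $\beta$ the *sensor overhead*. The contributions are as follows.

- For fixed $\alpha$, a deterministic polynomial-time algorithm comes within a factor $1+\varepsilon$ of the optimal disruption with overhead $O(\alpha\varepsilon^{-2}\log(N/\varepsilon))$. It also handles sensor costs and several attack types (Theorem 1 and Corollary 1).
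- For every fixed $\alpha$, achieving overhead $\frac12\alpha\ln N$ on general digraphs is NP-hard, even if the disruption may exceed the optimum by a factor $2^N$ (Theorem 2). Thus, for fixed $\varepsilon$, the best polynomial-time overhead is $\Theta(\alpha\log N)$ unless P = NP.
- Under the Exponential Time Hypothesis (ETH), approximating the defense cost requires a running time whose exponent grows linearly in $\alpha$ (Theorem 3). This explains the cost of enumerating attack sets noted in [3, Remark 5].

Section II formulates the problem. Section III presents the algorithm and Section IV the lower bounds. Section V gives two examples, and Section VI concludes. The longer proofs are in the Appendix.

**Notation:** $\mathbf 1$ is an all-one vector, $e_i$ is the $i$-th unit vector, and $\mathrm j^2=-1$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the $\mathcal L_2[0,\infty)$ norm for signals. All problem data are rational, and $\ell\ge N$ is their total bit length. Running times count bit operations. The accuracy $\varepsilon$ is the reciprocal of a positive integer.

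## II. Problem Formulation

This section recalls the model of [3] and states the two problems that we solve.

### A. Networked control systems under attacks

Consider a strongly connected digraph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with adjacency matrix $A\ge0$ and self-loop gains $\theta_i>0$. Let $L=\mathrm{diag}(\theta)+\mathrm{diag}(A\mathbf 1)-A$. Then $-L$ is Hurwitz. An attack on a set $\mathcal A\subseteq\mathcal V$ produces

$$\dot x=-Lx+B_{\mathcal A}\zeta,\qquad x(0)=0,\tag{1}$$

where $B_{\mathcal A}$ has columns $e_a$, $a\in\mathcal A$. We put $\zeta_i=0$ for $i\notin\mathcal A$. The performance output is $Wx$, with $W=\mathrm{diag}(w_i)$ and $w_i>0$.

### B. Adversary model

Each attack signal has energy at most $E>0$. A monitor at node $m$ raises an alarm if $\|x_m\|^2$ exceeds a threshold $\delta_m>0$. For a monitor set $\mathcal M$, the worst-case disruption is

$$V(\mathcal M,\mathcal A)=\sup_\zeta\left\{\|Wx\|^2:\ \|x_m\|^2\le\delta_m\ (m\in\mathcal M),\ \ \|\zeta_a\|^2\le E\ (a\in\mathcal A)\right\}.\tag{2}$$

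The terminal condition $x(\infty)=0$ of [3] holds automatically, since $x,\dot x\in\mathcal L_2$. An adversary of type $\alpha_k$ observes $\mathcal M$ and achieves

$$Q(\mathcal M\,|\,\alpha_k)=\max_{|\mathcal A|=\alpha_k}V(\mathcal M,\mathcal A).$$

### C. Defender model

The defender faces distinct types $\mathcal T=\{\alpha_1,\dots,\alpha_{n_a}\}\subseteq\{1,\dots,N\}$ with probabilities $\phi_k$. We write $\alpha=\max_k\alpha_k$ and $\mathcal S=\{\mathcal A:|\mathcal A|\in\mathcal T\}$. Given sensor costs $\kappa_m\ge0$, let

$$c(\mathcal M)=\sum_{m\in\mathcal M}\kappa_m,\qquad D(\mathcal M)=\sum_k\phi_k\,Q(\mathcal M\,|\,\alpha_k).$$

For an integer budget $\beta\ge1$, the optimal defense cost is

$$R^\star=\min_{|\mathcal M|\le\beta}\ c(\mathcal M)+D(\mathcal M).\tag{3}$$

**Remark 1** (The condition in [3]). The reduced program of [3, Theorem 2] assumes $W^2\succeq(\min_{m\in\mathcal M}\delta_m)^{-1}V(\emptyset,\mathcal A)I$. Every attack within the energy limit then satisfies $w_m^2\|x_m\|^2\le V(\emptyset,\mathcal A)\le w_m^2\delta_m$ for $m\in\mathcal M$. Hence no alarm is ever raised, and $V(\mathcal M,\mathcal A)=V(\emptyset,\mathcal A)$. We make no such assumption. ◁

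### D. Scalable security allocation problem

**Problem 1** (Scalable allocation). For fixed $\alpha$, find in polynomial time a monitor set with near-optimal disruption and small sensor overhead.

**Problem 2** (Limits of scalability). Determine how small the overhead can be and how the running time must depend on $\alpha$.

## III. Near-Optimal Security Allocation

We first replace the continuum of attacks by a finite list whose length is bounded independently of the numerical data. We then formulate a linear program on this list and round its solution.

### A. A finite description of stealthy attacks

A *harmonic attack* on $\mathcal A$ is a pair $(\omega,v)\in\mathbb R\times\mathbb C^{\mathcal A}$ with $v\ne0$. Its response is $\hat x=(\mathrm j\omega I+L)^{-1}B_{\mathcal A}v\neq0$. Its *energy vector* has entries $|\hat x_i|^2$, $i\in\mathcal V$, and $|v_a|^2$, $a\in\mathcal A$. The energy vector of a signal $\zeta$ has entries $\|x_i\|^2$ and $\|\zeta_a\|^2$. The objective and constraints of (2) are linear in this vector.

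The next lemma is standard. Its last part is the mechanism behind the lossless S-procedure [9].

**Lemma 1** (Harmonic attacks).

1. If $\|\zeta_a\|^2\le E$ for all $a$, then $\|x_i\|\le\sqrt E/\theta_{\min}$ for all $i$.
2. A homogeneous linear inequality satisfied by the energy vectors of all harmonic attacks is satisfied by those of all $\zeta\in\mathcal L_2$.
3. If a finite non-negative combination of harmonic energy vectors satisfies the constraints of (2), its objective value is at most $V(\mathcal M,\mathcal A)$. ◁

*Proof.* Row $i$ of (1) gives $L_{ii}\|x_i\|\le\sum_kA_{ik}\|x_k\|+\sqrt E$. Choosing $i$ with the largest $\|x_i\|$ proves part 1. Part 2 follows from Parseval's identity.

For part 3, absorb the coefficients into the amplitudes $v_r$. Shrink these slightly so that all constraints are strict. By continuity, we may assume that the frequencies $\omega_r$ have distinct nonzero absolute values. Apply

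$$\zeta(t)=\sqrt{2/t_0}\,\sum_r\mathrm{Re}(v_re^{\mathrm j\omega_rt})$$

on $[0,t_0]$, and zero afterwards. The state is the corresponding steady-state response on $[0,t_0]$, plus transients of norm $O(t_0^{-1/2})$. The cross terms vanish as $t_0\to\infty$, so the energy vector of $\zeta$ tends to the given combination. Letting the shrinking and the frequency perturbation tend to zero proves the claim. ∎

Fix a disruption target $q_k>0$ for each type, and write $q_{\mathcal A}=q_k$ when $|\mathcal A|=\alpha_k$. Put

$$\eta=\varepsilon/12,\qquad U=2N/\eta .$$

**Definition 1** (Loads and profiles). The *loads* of a harmonic attack on $\mathcal A$ are

$$\frac{q_{\mathcal A}|\hat x_i|^2}{\delta_i\|W\hat x\|^2}\quad(i\in\mathcal V),\qquad\frac{q_{\mathcal A}|v_a|^2}{E\|W\hat x\|^2}\quad(a\in\mathcal A).$$

Rounding each load down to the grid $\{0,\eta,2\eta,\dots,U\}$ gives the *profile* $(g,h)\in\mathbb R^{\mathcal V}\times\mathbb R^{\mathcal A}$ of the attack. Loads above $U$ are rounded to $U$. The set of all profiles is $\Pi_{\mathcal A}$. ◁

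The loads are the fractions of the alarm thresholds and energy limits consumed when the attack is scaled to cause disruption $q_{\mathcal A}$.

**Lemma 2** (Few profiles). The set $\Pi_{\mathcal A}$ has at most $(N/\varepsilon)^{O(\alpha)}$ elements and can be listed in time $(N/\varepsilon)^{O(\alpha)}\ell^{O(1)}$. ◁

*Proof.* We use the following fact [10, Ch. 13]. Any $s$ polynomials of degree at most $d\ge2$ in $k$ real variables realize at most $(sd)^{O(k)}$ sign vectors. If their coefficients are integers of bit length at most $\sigma$, these vectors can be listed in time $(sd)^{O(k)}\sigma^{O(1)}$.

Let $\tilde x=\mathrm{adj}(\mathrm j\omega I+L)B_{\mathcal A}v$. A load is at least a grid value $t$ exactly when the corresponding polynomial

$$q_{\mathcal A}|\tilde x_i|^2-t\delta_i\|W\tilde x\|^2\qquad\text{or}\qquad q_{\mathcal A}|\det(\mathrm j\omega I+L)|^2|v_a|^2-tE\|W\tilde x\|^2$$

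is non-negative. Together with $\|v\|^2$, these are $O(N^2/\eta^2)$ polynomials of degree at most $2N+2$ in the at most $2\alpha+1$ variables $(\omega,\mathrm{Re}\,v,\mathrm{Im}\,v)$. They can be computed in polynomial time. Their sign vectors with $\|v\|^2>0$ determine the profiles. ∎

Call $(\gamma,\psi)\in\mathbb R_{\ge0}^{\mathcal V}\times\mathbb R_{\ge0}^{\mathcal A}$ a *certificate* for $(\mathcal M,\mathcal A)$ if $\gamma$ is supported on $\mathcal M$ and

$$\gamma^\top g+\psi^\top h\ge1\qquad\text{for all }(g,h)\in\Pi_{\mathcal A}.\tag{4}$$

Its *mass* is $\mathbf 1^\top\gamma+\mathbf 1^\top\psi$.

**Lemma 3** (Certificates).

1. A certificate of mass $s$ implies $V(\mathcal M,\mathcal A)\le s\,q_{\mathcal A}$.
2. If $V(\mathcal M,\mathcal A)\le q_{\mathcal A}$, there is a certificate of mass at most $1+3\eta$. ◁

*Proof.* Loads dominate profiles. Hence (4) gives, for every harmonic attack,

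$$\|W\hat x\|^2\le q_{\mathcal A}\Big(\sum_{m\in\mathcal M}\gamma_m\frac{|\hat x_m|^2}{\delta_m}+\sum_{a\in\mathcal A}\psi_a\frac{|v_a|^2}{E}\Big).$$

Part 1 follows from Lemma 1(2).

For part 2, choose one harmonic attack for each profile, scaled so that $\|W\hat x\|^2=q_{\mathcal A}$. Keep only the at most $2N$ load coordinates that correspond to constraints of (2). Every convex combination of these load vectors has a coordinate at least one. Otherwise, it could be scaled up to contradict Lemma 1(3). By the minimax theorem, some probability vector on these coordinates has inner product at least one with every chosen load vector.

Divide this probability vector by $1-\eta$ and add $1/U$ to each entry. The mass is at most $(1-\eta)^{-1}+\eta\le1+3\eta$. If a profile equals $U$ in a retained coordinate, the added term gives (4). Otherwise, rounding lowered each retained load by less than $\eta$, and the division by $1-\eta$ gives (4). ∎

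### B. Solution to Problem 1

Consider the following program in $z\in[0,1]^N$ and $\gamma^{\mathcal A},\psi^{\mathcal A}\ge0$:

$$\begin{aligned}\min\quad&\kappa^\top z\\ \text{s.t.}\quad&\mathbf 1^\top z\le\beta,\\ &\gamma^{\mathcal A}\le2z,\qquad \mathbf 1^\top\gamma^{\mathcal A}+\mathbf 1^\top\psi^{\mathcal A}\le1+3\eta&&\forall\mathcal A\in\mathcal S,\\ &\sum_{m\in\mathcal V}\min\{z_m,\ \gamma^{\mathcal A}_mg_m\}+h^\top\psi^{\mathcal A}\ge1&&\forall\mathcal A\in\mathcal S,\ (g,h)\in\Pi_{\mathcal A}.\end{aligned}\tag{5}$$

With an auxiliary variable for each minimum, this is a linear program. The minimum ensures that a fraction $z_m$ of a sensor supplies at most $z_m$ of the required protection, however strongly it sees the attack.

**Algorithm 1.**

1. List $\Pi_{\mathcal A}$ for all $\mathcal A\in\mathcal S$.
2. Solve (5). If it is infeasible, report that the targets cannot be met.
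3. Let $n=\sum_{\mathcal A\in\mathcal S}(1+|\Pi_{\mathcal A}|)$ and $T=\eta^{-2}\lceil\log_2(6n)\rceil$. Round $\rho_m=\min\{1,Tz_m\}$ to a binary vector as in Appendix A.1, and return its support.

A set $\mathcal M$ is *admissible* if $|\mathcal M|\le\beta$ and $Q(\mathcal M\,|\,\alpha_k)\le q_k$ for all $k$.

**Theorem 1** (Near-optimal security allocation). There is an integer

$$K=K(N,\alpha,\varepsilon)=O\big(\alpha\,\varepsilon^{-2}\log(N/\varepsilon)\big),\tag{6}$$

with an absolute implied constant, for which the following holds. Algorithm 1 is deterministic and runs in time $(N/\varepsilon)^{O(\alpha)}\ell^{O(1)}$. It either correctly reports that no admissible set exists, or returns $\hat{\mathcal M}$ with

$$Q(\hat{\mathcal M}\,|\,\alpha_k)\le(1+\varepsilon)q_k\ \text{ for all }k,\qquad|\hat{\mathcal M}|\le K\beta,$$

and $c(\hat{\mathcal M})\le Kc(\mathcal M)$ for every admissible $\mathcal M$. ◁

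The proof is in Appendix A.1. A search over the targets then addresses (3).

**Corollary 1** (Defense cost). In deterministic time $(\ell/\varepsilon)^{O(\alpha)}$, one can find $\hat{\mathcal M}$ with

$$|\hat{\mathcal M}|\le K\beta,\qquad K^{-1}c(\hat{\mathcal M})+D(\hat{\mathcal M})\le(1+\varepsilon)R^\star,$$

where $K$ satisfies (6). In particular, for $\kappa=0$, the expected disruption is within $1+\varepsilon$ of the best achievable with $\beta$ monitors. For $\beta=N$, the defense cost is approximated within a factor $O(\alpha\log N)$. ◁

*Proof.* By Lemma 1, every $Q(\mathcal M\,|\,\alpha_k)$ lies between

$$\|WL^{-1}e_1\|^2\min\Big\{E,\frac{\delta_{\min}}{\|L^{-1}e_1\|^2}\Big\}\qquad\text{and}\qquad\frac{E\sum_iw_i^2}{\theta_{\min}^2}.$$

A geometric grid of ratio $1+\varepsilon/3$ covers this interval with $\ell^{O(1)}/\varepsilon$ points. Run Algorithm 1 with accuracy $\varepsilon/3$ on every vector of $n_a\le\alpha$ targets from the grid. Keep the output minimizing $K^{-1}c(\hat{\mathcal M})+\sum_k\phi_kq_k$.

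Rounding up the disruptions of an optimal set shows that this minimum is at most $(1+\varepsilon/3)R^\star$. The claim follows from $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

**Remark 2** (Origin of the techniques). The minimum in (5) adapts coefficient truncation for covering integer programs [11] to coefficients that are themselves decision variables. Sampling and reweighting multipliers follows the sparse strategies of [12]. Bounding the overhead through the number of sign patterns parallels the treatment of hitting sets of bounded VC dimension in [13]. ◁

**Remark 3** (Scope and implementation). The proof of Theorem 1 uses only that $-L$ is Hurwitz, so it applies to any stable state matrix. For $\alpha=1$, listing the profiles amounts to isolating roots of univariate polynomials. We have not optimized the running time or implemented the algorithm. ◁

## IV. Limits of Scalable Allocation

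This section solves Problem 2. Both lower bounds use a network that turns the allocation problem into a question about a matrix.

Take a set $\mathcal B$ of *sources*, a set $\mathcal C$ of *probes*, and a rational matrix $H\in[0,1]^{\mathcal C\times\mathcal B}$ with no zero row. Add a node $\tau$ with $H_{\tau b}=1$ for all $b\in\mathcal B$. Let $N=|\mathcal B|+|\mathcal C|+1\ge\alpha$, choose $0<\mu\le1/(2\alpha N)$, and put $\Lambda=2N/\mu$. The dynamics are

$$\begin{aligned}\dot x_b&=-x_b+\Lambda^{-1}\sum_{i\notin\mathcal B}x_i+\zeta_b,&&b\in\mathcal B,\\ \dot x_i&=\Lambda\Big(-Nx_i+\sum_{b\in\mathcal B}H_{ib}x_b\Big)+\zeta_i,&&i\in\mathcal C\cup\{\tau\}.\end{aligned}\tag{7}$$

This is an instance of (1) with a strongly connected digraph and all $\theta_i\ge1/2$. Set $E=1$. Set $w_\tau=1$ and $w_i=1/\Lambda$ elsewhere. Set $\delta_m=\mu^2$ on $\mathcal C$ and $\delta_i=4$ elsewhere.

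**Lemma 4** (Embedding). The following hold for every monitor set $\mathcal M$ in (7).

1. Let $\Gamma\ge1$. Suppose that every $\mathcal B'\subseteq\mathcal B$ with $|\mathcal B'|\le\alpha$ admits $\lambda\in\mathbb R^{\mathcal M\cap\mathcal C}$ with $\|\lambda\|_1\le\Gamma$ and $\sum_m\lambda_mH_{mb}=1$ for all $b\in\mathcal B'$. Then $Q(\mathcal M\,|\,\alpha)\le26\Gamma^2\mu^2$.
2. Suppose that $v\in[-\alpha,\alpha]^{\mathcal B}$ has at most $\alpha$ nonzero entries, $\mathbf 1^\top v=1$, and $(Hv)_m=0$ for all $m\in\mathcal M\cap\mathcal C$. Then $Q(\mathcal M\,|\,\alpha)\ge(2\alpha N)^{-2}$. ◁

*Proof.* For part 1, consider a stealthy attack on any set $\mathcal A$ of $\alpha$ nodes. Lemma 1(1) gives $\|x_i\|\le2$ for all $i$, so each unattacked source satisfies $\|x_b\|\le\mu$. Take $\lambda$ for $\mathcal B'=\mathcal A\cap\mathcal B$ and let $r=x_\tau-\sum_m\lambda_mx_m$. Then

$$\dot r=-\Lambda Nr+\Lambda\sum_{b\in\mathcal B\setminus\mathcal B'}\Big(1-\sum_m\lambda_mH_{mb}\Big)x_b+\zeta_\tau-\sum_m\lambda_m\zeta_m.$$

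Hence $\|r\|\le(1+\Gamma)(\mu+1/(\Lambda N))\le4\Gamma\mu$. Stealthiness then gives $\|x_\tau\|\le5\Gamma\mu$. The other nodes contribute at most $4N/\Lambda^2\le\mu^2$ to $\|Wx\|^2$.

For part 2, use the harmonic attack $(0,v/\alpha)$, padding its support to $\alpha$ nodes. The row of $L\hat x=B_{\mathcal A}v/\alpha$ at the largest $|\hat x_i|$ shows that all $|\hat x_i|\le2$. By (7), $\hat x_b=v_b/\alpha+s$ for a common $s$ with $|s|\le\mu$. Consequently,

$$\Big|\hat x_i-\frac{(Hv)_i}{\alpha N}\Big|\le\mu\qquad\text{for }i\in\mathcal C\cup\{\tau\}.$$

All constraints of (2) hold, and $\hat x_\tau\ge1/(2\alpha N)$. Lemma 1(3) completes the proof. ∎

**Theorem 2** (Necessary sensor overhead). Fix $\alpha\ge1$ and let $\mathcal T=\{\alpha\}$. Given a network, a budget $\beta$, and a target $q$, it is NP-hard to distinguish the following cases.

- Some $\mathcal M$ with $|\mathcal M|\le\beta$ has $Q(\mathcal M\,|\,\alpha)\le q$.
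- Every $\mathcal M$ with $|\mathcal M|\le\frac12\alpha\beta\ln N$ has $Q(\mathcal M\,|\,\alpha)>2^Nq$.

Moreover, unless P = NP, no polynomial-time algorithm always finds at most $\frac12\alpha\beta\ln N$ monitors whose disruption is within a factor $2^N$ of the best achievable with $\beta$ monitors. ◁

The proof, in Appendix A.2, obtains the factor $\alpha$ from cancellation. The adversary splits the relevant monitors into $\alpha$ groups of logarithmic size. It uses one attack node to cancel the signal at each group.

**Theorem 3** (Necessary running time). Assume ETH. There are constants $c_1>0$ and $\alpha_0$ such that the following holds for every fixed $\alpha\ge\alpha_0$. No algorithm with running time $O(\ell^{c_1\alpha})$ finds a set with $c(\mathcal M)+D(\mathcal M)\le2^NR^\star$ on all instances with $\mathcal T=\{\alpha\}$ and $\beta=N$. ◁

The proof is in Appendix A.3.

## V. Numerical Examples

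Both examples are evaluated by hand.

### A. The role of the minimum in (5)

Take the complete digraph on $N=100$ nodes with all edge weights equal to $s=10^{-6}$. Let $\theta_i=w_i=E=1$, $\delta_i=10^{-6}$, $\mathcal T=\{1\}$, and $q_1=0.1$. The response to a unit harmonic attack at node $a$ is

$$\hat x=\frac{1}{\mathrm j\omega+1+Ns}\Big(e_a+\frac{s}{\mathrm j\omega+1}\mathbf 1\Big).$$

If $a$ is unmonitored, the attack at $\omega=0$ is stealthy and causes disruption above $0.99$. Meeting the target therefore requires all 100 monitors.

For $\varepsilon=1$, we have $\eta=1/12$ and $U=2400$. Every profile has $g=Ue_a$, and $h=1/12$ at $\omega=0$. Program (5) forces $z_a\ge1-5/48$, which certifies that at least 90 monitors are needed. If the minimum were replaced by $\gamma^{\mathcal A}_mg_m$, then $z=\mathbf 1/4800$ would be feasible and would use only $1/48$ of a sensor.

### B. Cancellation between attack nodes

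Use (7) with $N=5$, $\mu=10^{-6}$, and

$$H=\frac13\begin{bmatrix}1&2\\2&1\end{bmatrix}.$$

Against one attack node, either probe keeps the disruption below $3\cdot10^{-10}$, by Lemma 4(1) with $\Gamma=3$. Against two attack nodes, the vectors $(2,-1)$ and $(-1,2)$ show that a set missing either probe permits disruption at least $1/400$. The two probes together reduce it to below $2\cdot10^{-10}$.

## VI. Conclusion

For a fixed number $\alpha$ of attack nodes and fixed accuracy, near-optimal protection can be computed in polynomial time with sensor overhead $O(\alpha\log N)$. This order is optimal unless P = NP. Under ETH, the exponent $O(\alpha)$ for approximating the defense cost also has optimal order. Our hard instances are directed and have node-dependent weights and thresholds. The best overhead for undirected or homogeneous networks, and the best dependence on $\varepsilon$, remain open.

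## References

[1] A. Teixeira, H. Sandberg, and K. H. Johansson, "Strategic stealthy attacks: the output-to-output $\ell_2$-gain," *IEEE CDC*, 2015.

[2] A. T. Nguyen, A. M. H. Teixeira, and A. Medvedev, "Security allocation in networked control systems under stealthy attacks," arXiv:2308.16639.

[3] A. T. Nguyen, S. C. Anand, and A. M. H. Teixeira, "Scalable and optimal security allocation in networks against stealthy injection attacks," arXiv:2411.15319.

[4] A. T. Nguyen, A. Hertzberg, and A. M. H. Teixeira, "Centrality-based security allocation in networked control systems," arXiv:2603.27581.

[5] A. T. Nguyen, S. C. Anand, and A. M. H. Teixeira, "Katz centrality-based security allocation in positive networks," arXiv:2608.05360.

[6] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, 2014.

[7] M. Siami, A. Olshevsky, and A. Jadbabaie, "Deterministic and randomized actuator scheduling with guaranteed performance bounds," arXiv:1805.00606.

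[8] J. Milošević, A. Teixeira, K. H. Johansson, and H. Sandberg, "Actuator security indices based on perfect undetectability: computation, robustness, and sensor placement," *IEEE Trans. Autom. Control*, 2020.

[9] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, 1993.

[10] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[11] S. G. Kolliopoulos and N. E. Young, "Approximation algorithms for covering/packing integer programs," *J. Comput. Syst. Sci.*, 2005.

[12] R. J. Lipton and N. E. Young, "Simple strategies for large zero-sum games with applications to complexity theory," *STOC*, 1994.

[13] H. Brönnimann and M. T. Goodrich, "Almost optimal set covers in finite VC-dimension," *Discrete Comput. Geom.*, 1995.

[14] P. Raghavan, "Probabilistic construction of deterministic algorithms: approximating packing integer programs," *J. Comput. Syst. Sci.*, 1988.

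[15] C. Lund and M. Yannakakis, "On the hardness of approximating minimization problems," *J. ACM*, 1994.

[16] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. Syst. Sci.*, 1997.

[17] M. Naor, L. J. Schulman, and A. Srinivasan, "Splitters and near-optimal derandomization," *FOCS*, 1995.

[18] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," *STOC*, 2014; arXiv:1305.1979.

[19] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, 2001.

[20] M. Pătraşcu and R. Williams, "On the possibility of faster SAT algorithms," *SODA*, 2010.

## Appendix

### A.1. Proof of Theorem 1

We use the following form of the method of pessimistic estimators [14].

**Proposition 1.** Let $\rho\in[0,1]^N$ be rational and let $F=\{m:0<\rho_m<1\}$. Let $Y_1,\dots,Y_n$ be affine functions with non-negative rational coefficients and constant terms. Suppose that their coefficients on $F$ are at most one. In polynomial time, one can find $\xi\in\{0,1\}^N$ that agrees with $\rho$ outside $F$ and satisfies

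$$\mathbf 1^\top\xi\le3\cdot\mathbf 1^\top\rho,\qquad\kappa^\top\xi\le3\kappa^\top\rho,$$

$$(1-\eta)(Y_i(\rho)-\Delta)\le Y_i(\xi)\le(1+\eta)(Y_i(\rho)+\Delta)\qquad\text{for all }i,\tag{8}$$

where $\Delta=\eta^{-1}\ln(6n)$. ◁

*Proof.* Let $y_{im}$ be the coefficient of coordinate $m$ in $Y_i$, and define

$$\Phi(\xi)=2n\frac{\mathbf 1^\top\xi}{\mathbf 1^\top\rho}+2n\frac{\kappa^\top\xi}{\kappa^\top\rho}+\sum_{i=1}^n\sum_{s=\pm1}\prod_{m\in F}\frac{1+s\eta y_{im}\xi_m}{1+s\eta y_{im}\rho_m}.$$

Omit either of the first two terms if its denominator is zero, since the corresponding bound is then automatic.

We have $\Phi(\rho)\le6n$, and $\Phi$ is affine in each coordinate. Move the coordinates in $F$ to $0$ or $1$, one at a time, without increasing $\Phi$. This takes polynomial time in exact rational arithmetic. All terms are non-negative, so each is at most $6n$ at the end. The first two bounds follow.

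For the products, take logarithms and use $t/(1+t)\le\ln(1+t)\le t$ for $t>-1$. With $y(\xi)=\sum_{m\in F}y_{im}\xi_m$, we obtain

$$\frac{\eta\,y(\xi)}{1+\eta}-\eta\,y(\rho)\le\ln(6n),\qquad\eta\,y(\rho)-\frac{\eta\,y(\xi)}{1-\eta}\le\ln(6n).$$

This is (8) for $y$. The remaining part of $Y_i$ is non-negative and has the same value at $\xi$ and $\rho$, so adding it preserves (8). ∎

*Proof of Theorem 1.* Let $\mathcal M$ be admissible. Take $z$ to be its indicator vector and take the certificates of Lemma 3(2). Since $1+3\eta\le2$, we have $\gamma^{\mathcal A}\le2z$. If $\gamma_m^{\mathcal A}g_m\ge1$ for some $m\in\mathcal M$, that term alone satisfies the last constraint of (5). Otherwise, the constraint reduces to (4). Thus (5) is feasible, with value at most $c(\mathcal M)$.

Now take an optimal solution of (5). All sums over $m$ below run over the support of $z$. For $\mathcal A\in\mathcal S$ and $(g,h)\in\Pi_{\mathcal A}$, define

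$$Y_{\mathcal A,g,h}(\xi)=T\Big(\sum_m\min\{z_m,\gamma_m^{\mathcal A}g_m\}\frac{\xi_m}{\rho_m}+h^\top\psi^{\mathcal A}\Big),$$

$$Y_{\mathcal A}(\xi)=\frac T2\Big(\sum_m\gamma_m^{\mathcal A}\frac{\xi_m}{\rho_m}+\mathbf 1^\top\psi^{\mathcal A}\Big).$$

These are $n$ functions. On $F$ we have $\rho_m=Tz_m$, so their coefficients there are at most one. Moreover,

$$Y_{\mathcal A,g,h}(\rho)\ge T,\qquad Y_{\mathcal A}(\rho)\le\tfrac T2(1+3\eta),\qquad\Delta\le\eta T.$$

Apply Proposition 1 and let $\hat{\mathcal M}$ be the support of $\xi$. Put $\hat\gamma^{\mathcal A}_m=\gamma_m^{\mathcal A}/\rho_m$ on $\hat{\mathcal M}$, and zero elsewhere. By (8),

$$g^\top\hat\gamma^{\mathcal A}+h^\top\psi^{\mathcal A}\ge(1-\eta)^2,\qquad\mathbf 1^\top\hat\gamma^{\mathcal A}+\mathbf 1^\top\psi^{\mathcal A}\le(1+\eta)(1+5\eta).$$

Dividing by $(1-\eta)^2$ gives a certificate for $(\hat{\mathcal M},\mathcal A)$. Since $\eta=\varepsilon/12\le1/12$, the logarithm of its mass is at most

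$$6\eta+\frac{2\eta}{1-\eta}\le0.69\,\varepsilon\le\ln(1+\varepsilon).$$

Lemma 3(1) gives $V(\hat{\mathcal M},\mathcal A)\le(1+\varepsilon)q_{\mathcal A}$. Also, $|\hat{\mathcal M}|\le3T\beta$ and $c(\hat{\mathcal M})\le3T\kappa^\top z$.

Finally, Lemma 2 and $|\mathcal S|\le(N+1)^\alpha$ give $n\le(N/\varepsilon)^{O(\alpha)}$. Hence $3T$ is bounded by an integer $K$ satisfying (6). Solving (5) and rounding take time polynomial in $n$, $1/\varepsilon$, and $\ell$. ∎

### A.2. Proof of Theorem 2

The reduction follows the pattern of the set cover reduction in [15] and uses exact covers as linear identities, as in [16]. The splitting into intervals is borrowed from [17]. Here it lets $\alpha$ attack nodes jointly represent one element of a much larger set system.

*Known results.* A label cover instance consists of a bipartite multigraph with edge set $\mathcal F$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma_\bot=\Sigma\cup\{\bot\}$ for $e\in\mathcal F$. A labeling of the vertices by $\Sigma$ satisfies $e$ if $\pi_e$ maps the left label to the right label. The *value* is the largest fraction of edges that a labeling satisfies.

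For instances of size $n$ with $|\Sigma|\le n$, it is NP-hard to distinguish value $1$ from value $O((\log n)^{-3})$ [18, Corollary 1.4]. Edge weights $p_e$ summing to one can be replaced by $\lfloor2|\mathcal F|p_e\rfloor$ parallel edges, which at most doubles the value.

By [17], for every $t$ there is a set $\mathcal U\subseteq\{\pm1\}^{\Sigma_\bot}$ of size at most $2^tt^{O(\log t)}\log n$ that realizes every sign pattern on every set of at most $t$ coordinates. It can be constructed in time polynomial in $2^t$ and $n$. We take $t=C\lceil\log_2n\rceil$ for a large constant $C$.

*Construction.* Give each edge a left and a right *slot*, which are private copies of its endpoints. A *test* is a triple $(e,e',e'')$ of edges, where $e'$ has the same left endpoint as $e$ and $e''$ has the same right endpoint. The slots of this test are the left slot of $e'$ and the right slot of $e''$.

To draw a random test, choose $e$ uniformly, and then choose $e'$ and $e''$ uniformly and independently among the possibilities. Each of $e'$ and $e''$ is then uniform on $\mathcal F$.

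Let

$$\nu_1=\alpha,\qquad\nu_2=\dots=\nu_\alpha=-1,\qquad\text{so that}\quad\sum_k\nu_k=1.\tag{9}$$

Order $\Sigma_\bot$ arbitrarily. A probe is a pair consisting of a slot and a label in $\Sigma$. A source $b$ consists of a test, an index $k\le\alpha$, a possibly empty interval $I\subseteq\Sigma_\bot$, and a vector $u\in\mathcal U$. Define $\chi_b=u/\nu_k$ on $I$ and $\chi_b=0$ elsewhere. If the test of $b$ is $(e,e',e'')$, set

$$H_{(s,a),b}=\begin{cases}\frac12\big(1+\chi_b(\pi_e(a))\big)&\text{if }s\text{ is the left slot of the test},\\ \frac12\big(1-\chi_b(a)\big)&\text{if }s\text{ is the right slot of the test},\\ 0&\text{otherwise.}\end{cases}$$

The entries lie in $[0,1]$. Sources with empty intervals ensure that no row is zero. We have $N\le\alpha\,n^{O(1)}2^tt^{O(\log t)}$, where the exponent of $n$ does not depend on $C$. Thus $N$ is polynomial in $n$, and for large $C$ and $n$,

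$$\ln N\le0.8\,t.\tag{10}$$

Build (7) with

$$\beta=2|\mathcal F|,\qquad\mu=\frac{2^{-N}}{11\alpha N^2},\qquad q=26N^2\mu^2.$$

All data have polynomial bit length, and $2^Nq<(2\alpha N)^{-2}$.

*Completeness.* Suppose that a labeling satisfies every edge. In each slot, monitor the probe carrying the label of that slot's vertex. These are $\beta$ probes. In every column of $H$, their entries sum to $\frac12(1+\chi_b(a))+\frac12(1-\chi_b(a))=1$, where $a$ is the right label of the test. Lemma 4(1) with $\Gamma=N$ gives $Q(\mathcal M\,|\,\alpha)\le q$.

*Soundness.* Any monitor set $\mathcal M$ assigns to each slot the list of its monitored labels. Call a test *short* if its two lists have total size at most $\alpha t$. Call it *consistent* if $\pi_e$ maps some label of the left list into the right list. Let $P(\mathcal M)$ be the probability that a random test is short and consistent.

Label each vertex by choosing one of its slots uniformly, and then a uniform label from that slot's list (any label if the list is empty). The expected fraction of satisfied edges is at least $P(\mathcal M)/(\alpha t)^2$. Therefore, if the instance has value $O((\log n)^{-3})$ and $n$ is large, then

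$$P(\mathcal M)<1/5\qquad\text{for every }\mathcal M.\tag{11}$$

On the other hand, we claim that in every instance

$$|\mathcal M|\le\tfrac12\alpha\beta\ln N\ \text{ and }\ Q(\mathcal M\,|\,\alpha)\le2^Nq\quad\Longrightarrow\quad P(\mathcal M)\ge1/5.\tag{12}$$

By (10), the expected total list size of a random test is $|\mathcal M\cap\mathcal C|/|\mathcal F|\le0.8\,\alpha t$. By Markov's inequality, a random test is short with probability at least $1/5$. It remains to show that every short test is consistent.

Suppose that a short test is inconsistent. Let $X^-$ be the image of its left list under $\pi_e$, and let $X^+$ be its right list. These sets are disjoint and have at most $\alpha t$ elements in total. Split $\Sigma_\bot$ into intervals $I_1,\dots,I_\alpha$, each containing at most $t$ of these elements. Choose $u_k\in\mathcal U$ equal to $-1$ on $X^-\cap I_k$ and to $+1$ on $X^+\cap I_k$.

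Let $b_k$ be the source given by this test and $(k,I_k,u_k)$, and put $v=\sum_k\nu_ke_{b_k}$. Then $\mathbf 1^\top v=1$, and $\sum_k\nu_k\chi_{b_k}$ equals $-1$ on $X^-$ and $+1$ on $X^+$. Hence $(Hv)_m=0$ for every monitored probe in the two slots of the test. The probes in all other slots have zero entries in these columns. Lemma 4(2) gives $Q(\mathcal M\,|\,\alpha)>2^Nq$, a contradiction. This proves (12).

Completeness, (11), and (12) prove the first assertion. For the second, run the supposed algorithm and compute $P(\mathcal M)$ for its output, which takes polynomial time. By completeness and (12), $P(\mathcal M)\ge1/5$ when the value is one. By (11), $P(\mathcal M)<1/5$ in the other case. ∎

### A.3. Proof of Theorem 3

By the sparsification lemma [19], ETH implies that for some $c_0>0$, 3-SAT with $n$ clauses cannot be decided in time $O(2^{c_0n})$. We split the variables into blocks, as in the lower bound for $d$-SUM in [20].

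*Construction.* Let $\alpha\ge2$. A clause is satisfied exactly when the sum of its literal values equals $1+s+s'$ for some binary $s,s'$. The formula is therefore equivalent to a system $Fy=d$ of $n$ integer equations in at most $5n$ binary variables. Each row of $F$ has $1$-norm at most $5$, and $|d_i|\le2$.

Split the variables into $\alpha$ blocks of size at most $\lceil5n/\alpha\rceil$. Let $\mathcal B_k$ contain one source for each assignment to block $k$. Let $a_b\in\mathbb Z^n$ be the contribution of this assignment to $Fy$, with $d$ subtracted if $k=1$. Then $\|a_b\|_\infty\le7$. The formula is satisfiable exactly when $\sum_ka_{b_k}=0$ for some $b_k\in\mathcal B_k$.

With $\nu_k$ as in (9), the matrix $H$ has the following rows.

- For $k=2,\dots,\alpha$, one row equals $1/\alpha$ on $\mathcal B_1$, $1$ on $\mathcal B_k$, and $0$ elsewhere. Let $o$ be the sum of these rows.
- For each equation $i$, one row has entry $\frac12o_b+a_{b,i}/(16\nu_k)$ at $b\in\mathcal B_k$.
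- One special probe $m_0$ has the all-one row.

All entries lie in $[0,1]$ and are multiples of $1/(16\alpha)$. No row is zero. Call the probes other than $m_0$ *ordinary*.

*Sparse kernel vectors.* Suppose that $v$ has at most $\alpha$ nonzero entries, satisfies $\mathbf 1^\top v=1$, and is annihilated by all ordinary rows. The first group of rows forces the entries of $v$ on $\mathcal B_k$ to sum to $\nu_k$. By sparsity, $v=\sum_k\nu_ke_{b_k}$ with $b_k\in\mathcal B_k$. The second group then gives $\sum_ka_{b_k}=0$. Conversely, every satisfying assignment yields such a vector $v$.

If the formula is unsatisfiable, it follows that on any set of at most $\alpha$ columns, the all-one row lies in the span of the ordinary rows. Cramer's rule, applied to a nonsingular submatrix of $16\alpha H$ of order at most $\alpha$, gives coefficients of $1$-norm at most $\Gamma=\alpha\cdot\alpha!\,(16\alpha)^\alpha$.

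*Costs.* Build (7) with $\mu$ of bit length $O(N)$, small enough that $q=26\Gamma^2\mu^2$ satisfies

$$2^{2N+3}q<(2\alpha N)^{-2}.$$

Give $m_0$ the cost $2^{N+2}q$ and every other node the cost $q/N$.

If the formula is unsatisfiable, monitoring all ordinary probes gives $R^\star\le2q$, by Lemma 4(1). Every $2^N$-approximate solution then omits $m_0$.

If the formula is satisfiable, monitoring $m_0$ alone gives $R^\star\le2^{N+3}q$, again by Lemma 4(1). By Lemma 4(2), every set omitting $m_0$ has disruption at least $(2\alpha N)^{-2}>2^NR^\star$. Every $2^N$-approximate solution then contains $m_0$.

*Running time.* The output of the supposed algorithm thus decides satisfiability. For fixed $\alpha$, we have $N=O(2^{5n/\alpha})$. The instance is built in time $O(N^C)$ for an absolute constant $C$, so the total time is

$$O\big(2^{5Cn/\alpha}+2^{5Cc_1n}\big).$$

For $\alpha\ge5C/c_0$ and $c_1=c_0/(5C)$, this contradicts ETH. ∎
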